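# A short proof of the optimality conditions for state-constrained control with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first-order necessary and second-order sufficient optimality conditions of Meyer and Yousept for a heat source control problem with nonlocal radiation and pointwise control and state constraints. As in their work, the domain is two- or three-dimensional, the controls are nonnegative, the ambient temperature and the lower state bound are positive, and the cost contains a Tikhonov term. The necessary conditions require a linearized Slater condition. The sufficient conditions give quadratic growth in an $L^2$-neighborhood. The state constraints supply the a priori bounds, and one test function shows that the state equation is uniquely solvable among positive continuous functions whenever it has such a solution, and that its linearization there is invertible. Neither maximal elliptic regularity nor the original eigenvalue assumption is needed.

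*Mathematics Subject Classification.* 35J60, 49K20.

*Key words.* Optimal control, nonlocal radiation, state constraints, optimality conditions.

## 1 Introduction

In the sublimation growth of semiconductor crystals, a crucible $\Omega$ consists of a solid part $\Omega_s$ and a gas-filled cavity $\Omega_g$. One seeks a heat source $u$ in the solid for which the gradient of the temperature $y$ in the cavity is close to a target $z$:

$$\text{minimize}\quad J(u,y):=\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx. \tag{P}$$

Heat is radiated from the outer boundary $\Gamma_0=\partial\Omega$ and exchanged between the points of the cavity wall $\Gamma_r=\partial\Omega_g$. With $n_0$ and $n_r$ denoting the unit normals pointing out of $\Omega_s$, the temperature solves

$$\left\{\begin{aligned}
-\operatorname{div}(\kappa_s\nabla y)&=u&&\text{in }\Omega_s,\\
-\operatorname{div}(\kappa_g\nabla y)&=0&&\text{in }\Omega_g,\\
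\kappa_g(\partial_{n_r}y)_g-\kappa_s(\partial_{n_r}y)_s&=G(\sigma|y|^3y)&&\text{on }\Gamma_r,\\
\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y&=\varepsilon\sigma y_0^4&&\text{on }\Gamma_0,
\end{aligned}\right. \tag{SL}$$

where $G$ is the nonlocal operator of Section 1.2. The constraints are

$$u_a\le u\le u_b\ \text{ a.e. in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ a.e. in }\Omega_g,\qquad y\le y_{\max}\ \text{ a.e. in }\Omega_s. \tag{1.1}$$

There are two difficulties: the multipliers of the state constraints are measures (Casas [2]), and the state equation is in general not monotone. Meyer and Yousept [14] proved first-order necessary and second-order sufficient conditions for (P); these are their Theorems 5.2 and 6.1. Their proof rests on the existence and comparison theory of Laitinen and Tiihonen [12], on the $L^\infty$-estimate and minimum principle of Meyer, Philip, and Tröltzsch [13], and on the maximal regularity theorems of Gröger [10] and Elschner, Rehberg, and Schmidt [8]. They also assume that a certain compact operator does not have the eigenvalue $-1$.

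We prove both theorems without these ingredients. The only regularity theorem for elliptic equations that we quote is the classical De Giorgi–Nash estimate for a linear, local Neumann problem. The simplification comes from three observations.

- Only feasible states matter. For them, the state constraints give an upper bound and remove the nonlocal term from the proof of the lower bound (Section 2).
- One logarithmic estimate shows that the state operator and its derivative are injective at positive states. The inverse function theorem then provides the control-to-state operator and the adjoint state (Sections 3 and 4).
- Once the multipliers are available (Section 5), the sufficient conditions follow from a single expansion of the cost (Section 6).

Several of the tools are known. The logarithmic test function is classical for local equations; see [9, proof of Theorem 10.7] and Droniou [6]. Druet et al. [7] already proved unique solvability of the linearized equation in a related radiation model, so our contribution on this point is the short argument. Hölder estimates were used for nonsmooth control problems by Haller-Dintelmann et al. [11]. Graph-norm state spaces are standard (see, e.g., [3]), and the adjoint state is obtained by Stampacchia's duality method [16]. Section 6 condenses the contradiction argument of Casas, de los Reyes, and Tröltzsch [4], which is also used in [14]. Abstract versions, which presuppose the expansion that we establish, are given by Bonnans and Shapiro [1, Section 3.3] and Christof and Wachsmuth [5]. For a recent treatment of nonmonotone local equations without state constraints, see Vexler [18].

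### 1.1 Assumptions and notation

The following hypotheses hold throughout. All of them are contained in [14, Assumption 1.1].

**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain. The open set $\Omega_g$ has a Lipschitz, piecewise $C^1$ boundary, $\overline\Omega_g\subset\Omega$, and $\Omega_s=\Omega\setminus\overline\Omega_g$.
- $(\mathcal A_2)$ $z\in L^2(\Omega_g)^N$ and $\beta>0$.
- $(\mathcal A_3)$ The conductivity $\kappa$, equal to $\kappa_s$ in $\Omega_s$ and to $\kappa_g$ in $\Omega_g$, lies in $L^\infty(\Omega)$ and satisfies $\kappa\ge\kappa_{\min}>0$.
- $(\mathcal A_4)$ $\sigma>0$ is a constant, $\varepsilon$ is measurable on $\Gamma:=\Gamma_r\cup\Gamma_0$ with $0<\varepsilon_{\min}\le\varepsilon\le1$, and $y_0\in L^\infty(\Gamma_0)$ satisfies $y_0\ge\theta$ for a constant $\theta>0$.
- $(\mathcal A_5)$ $y_a,y_b,y_{\max}\in C(\overline\Omega)$ with $y_a\ge\theta$ on $\overline\Omega_g$, and $u_a,u_b\in L^2(\Omega_s)$ with $0\le u_a\le u_b$.

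We set $\mathcal U:=\{u\in L^2(\Omega_s): u_a\le u\le u_b\}$ and write $\|\cdot\|$ for the norm of $L^2(\Omega_s)$. Controls are extended to $\Omega$ by zero, and trace operators are suppressed. We fix any $q\in(N,6]$ and put $q'=q/(q-1)$.

### 1.2 Some known results

The view factor operator is $(Kg)(x)=\int_{\Gamma_r}\omega(x,\xi)g(\xi)\,ds_\xi$, where

$$\omega(x,\xi)=\Xi(x,\xi)\,\frac{[n_r(\xi)\cdot(x-\xi)]\,[n_r(x)\cdot(\xi-x)]}{c_N|x-\xi|^{N+1}},\qquad c_2=2,\quad c_3=\pi.$$

Here $\Xi(x,\xi)$ is $1$ if the open segment from $x$ to $\xi$ lies in $\Omega_g$, and $0$ otherwise. We only use that $\omega$ is symmetric and nonnegative, and that $\int_{\Gamma_r}\omega(x,\xi)\,ds_\xi\le1$ for almost all $x$ (cf. [17]). The last bound holds because radial projection from $x$ maps the visible points injectively into a unit hemisphere, and transforms $\omega\,ds_\xi$ into the cosine-weighted probability measure on it. Consequently, $K$ has norm at most one on every $L^m(\Gamma_r)$, $1\le m\le\infty$. By the Neumann series,

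$$G:=(I-K)\big(I-(1-\varepsilon)K\big)^{-1}\varepsilon$$

is bounded on each of these spaces. The next property is known from radiation theory (cf. [12, 17]); we include its proof.

**Lemma 1.1** *For all $g\in L^1(\Gamma_r)$, one has $\|g-Gg\|_{L^1(\Gamma_r)}\le\|g\|_{L^1(\Gamma_r)}$.*

*Proof.* Let $j$ solve $j=\varepsilon g+(1-\varepsilon)Kj$. Then $Gg=j-Kj$, so $g-Gg=(1-\varepsilon)g+\varepsilon Kj$. From

$$\int_{\Gamma_r}|Kj|\le\int_{\Gamma_r}|j|\le\int_{\Gamma_r}\varepsilon|g|+\int_{\Gamma_r}(1-\varepsilon)|Kj|$$

we get $\int_{\Gamma_r}\varepsilon|Kj|\le\int_{\Gamma_r}\varepsilon|g|$, and the claim follows. □

We abbreviate the terms of the weak formulation by

$$\langle Dy,v\rangle:=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx,\qquad
\langle Rg,v\rangle:=\int_{\Gamma_r}(G\sigma g)v\,ds+\int_{\Gamma_0}\varepsilon\sigma gv\,ds,\qquad
\langle b,v\rangle:=\int_{\Gamma_0}\varepsilon\sigma y_0^4v\,ds.$$

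**Definition 1.1** *Let $V:=\{v\in H^1(\Omega): v|_\Gamma\in L^5(\Gamma)\}$. A weak solution of* (SL) *is a function $y\in V$ with*

$$Dy+R(|y|^3y)=u+b\quad\text{in }V^*. \tag{1.2}$$

*A pair $(u,y)\in L^2(\Omega_s)\times V$ satisfying* (1.1) *and* (1.2) *is called feasible, and so is its control $u$.*

Finally, we state the De Giorgi–Nash estimate. It follows from the interior estimate [9, Theorem 8.24] by reflection at the boundary; see [15, Proposition 3.6].

**Theorem 1.1** *There are $\gamma,c>0$ with the following property. If $f_0\in L^q(\Omega)$, $F\in L^q(\Omega)^N$, and $y\in H^1(\Omega)$ satisfy*

$$\int_\Omega(\kappa\nabla y\cdot\nabla v+yv)\,dx=\int_\Omega(f_0v+F\cdot\nabla v)\,dx\qquad\forall v\in H^1(\Omega),$$

*then $y\in C^{0,\gamma}(\overline\Omega)$ and $\|y\|_{C^{0,\gamma}}\le c\,(\|y\|_{L^2}+\|f_0\|_{L^q}+\|F\|_{L^q})$.*

## 2 Continuity of feasible states

Let $X:=W^{1,q'}(\Omega)^*$, regarded as a subspace of $H^1(\Omega)^*$. Since $q'\ge6/5$, the Sobolev embedding gives $L^2(\Omega)\hookrightarrow X$. By the trace theorem, $b\in X$ and $R:L^\infty(\Gamma)\to X$ is bounded. By the Lax–Milgram lemma, $B:=D+I$ is an isomorphism from $H^1(\Omega)$ onto $H^1(\Omega)^*$. As state space we take

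$$Y:=B^{-1}X=\{y\in H^1(\Omega): Dy\in X\},\qquad\|y\|_Y:=\|By\|_X.$$

Thus $Y$ is a Banach space, $W^{1,q}(\Omega)\hookrightarrow Y\hookrightarrow H^1(\Omega)$, and $B:Y\to X$ is an isomorphism by definition.

Every element of $X$ has the form $v\mapsto\int_\Omega(f_0v+F\cdot\nabla v)\,dx$, with the $L^q$-norms of $f_0$ and $F$ bounded by a fixed multiple of its norm. Hence Theorem 1.1 and the Arzelà–Ascoli theorem show that

$$\text{the embedding } Y\hookrightarrow C(\overline\Omega)\text{ is compact.} \tag{2.1}$$

In particular, $Y\subset V$, and $Y_+:=\{y\in Y:\min_{\overline\Omega}y>0\}$ is open in $Y$.

**Theorem 2.1** *If $(u,y)$ is feasible, then $y\in Y_+$.*

*Proof.* The function $v:=\min(y-\theta,0)\in V$ vanishes in $\Omega_g$, because $y\ge y_a\ge\theta$ there. It therefore vanishes on $\Gamma_r$, and the nonlocal term drops out when (1.2) is tested with $v$:

$$\int_\Omega\kappa|\nabla v|^2\,dx+\int_{\Gamma_0}\varepsilon\sigma(|y|^3y-y_0^4)\,v\,ds=\int_{\Omega_s}uv\,dx\le0.$$

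The boundary integrand is positive wherever $v\ne0$. Hence $\nabla v=0$ and $v|_{\Gamma_0}=0$, so that $y\ge\theta$. By the upper bounds in (1.1), $y$ and its traces are bounded. Since $V$ is dense in $H^1(\Omega)$, equation (1.2) now gives $Dy=u+b-R(y^4)\in X$. □

## 3 Smoothness of the control-to-state operator

The following lemma is the key step.

**Lemma 3.1** *Let $a\in C(\overline\Omega)$ be strictly positive. If $w\in Y$ solves $Dw+R(aw)=0$, then $w=0$.*

*Proof.* Put $v:=w/(1+|w|)$ and $\ell:=\log(1+|w|)$. Both lie in $H^1(\Omega)$, and

$$\nabla w\cdot\nabla v=|\nabla\ell|^2,\qquad \ell^2\le wv.$$

The inequality is the Cauchy–Schwarz inequality applied to $\ell=\int_0^{|w|}(1+t)^{-1}dt$. With $g:=\sigma aw$, Lemma 1.1 and $|v|\le1$ give

$$-\int_{\Gamma_r}(Gg)v=\int_{\Gamma_r}(g-Gg)v-\int_{\Gamma_r}gv\le\int_{\Gamma_r}(|g|-gv)=\int_{\Gamma_r}\frac{\sigma a|w|}{1+|w|}\le\int_{\Gamma_r}\sigma a.$$

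Testing the equation with $v$ therefore yields

$$\int_\Omega\kappa|\nabla\ell|^2\,dx+\int_{\Gamma_0}\varepsilon\sigma a\,\ell^2\,ds\le\int_{\Gamma_r}\sigma a\,ds.$$

By Friedrichs' inequality, $\|\log(1+|w|)\|_{L^2(\Omega)}$ is bounded by a constant that does not depend on the solution $w$. Since $tw$ is a solution for every $t>0$, letting $t\to\infty$ shows that $w=0$. □

On $Y_+$, the state equation reads $A(y)=u+b$, where

$$A:Y\to X,\qquad A(y):=Dy+R(y^4).$$

By (2.1), $A$ is a continuous polynomial.

**Theorem 3.1** *The operator $A$ is a $C^\infty$-diffeomorphism from $Y_+$ onto an open subset of $X$.*

*Proof.* Let $y_1,y_2\in Y_+$ with $A(y_1)=A(y_2)$. Lemma 3.1 with $w=y_1-y_2$ and $a=(y_1+y_2)(y_1^2+y_2^2)$ gives $y_1=y_2$.

For $y\in Y_+$, the derivative $A'(y)w=Dw+R(4y^3w)$ is injective by the same lemma. The difference $A'(y)-B$ is bounded from $C(\overline\Omega)$ to $X$, hence compact on $Y$ by (2.1). By the Fredholm alternative, $A'(y):Y\to X$ is an isomorphism. The inverse function theorem completes the proof. □

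Consequently, $\mathcal O:=\{u\in L^2(\Omega_s):u+b\in A(Y_+)\}$ is open, and

$$\mathcal G:\mathcal O\to Y_+,\qquad\mathcal G(u):=A^{-1}(u+b),$$

is smooth. Let $\bar u\in\mathcal O$ and $\bar y=\mathcal G(\bar u)$. Differentiating $A(\mathcal G(u))=u+b$ twice gives

$$y_h:=\mathcal G'(\bar u)h=A'(\bar y)^{-1}h,\qquad A'(\bar y)\,\mathcal G''(\bar u)h^2=-12R(\bar y^2y_h^2). \tag{3.1}$$

By (2.1),

$$h_k\rightharpoonup h\ \text{ in }L^2(\Omega_s)\quad\Longrightarrow\quad y_{h_k}\to y_h\ \text{ in }C(\overline\Omega). \tag{3.2}$$

To treat the three state constraints together, let $Z$ be the disjoint union of $\overline\Omega_s$ and two copies of $\overline\Omega_g$. Define $\Phi:\mathcal O\to C(Z)$ and $E:Y\to C(Z)$ by

$$\Phi(u):=\big(\mathcal G(u)-y_{\max},\ y_a-\mathcal G(u),\ \mathcal G(u)-y_b\big),\qquad Ew:=(w,-w,w),$$

so that $\Phi'(\bar u)h=Ey_h$. By Theorem 2.1, every feasible pair has the form $(u,\mathcal G(u))$ with $u\in\mathcal O$. Hence (P) is equivalent to

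$$\text{minimize } f(u):=J(u,\mathcal G(u))\quad\text{subject to}\quad u\in\mathcal U\cap\mathcal O,\quad\Phi(u)\le0.$$

Both $f$ and $\Phi$ are smooth on $\mathcal O$.

## 4 The adjoint equation with measure data

Let $\bar u\in\mathcal O$ and $\bar y=\mathcal G(\bar u)$, and let $\mu=(\mu_s,\mu_g^a,\mu_g^b)\in C(Z)^*$ be a triple of regular Borel measures. The Lagrange functional is

$$\mathcal L(u,\mu):=f(u)+\langle\mu,\Phi(u)\rangle.$$

By (2.1), the formula

$$\lambda(w):=\int_{\Omega_g}(\nabla\bar y-z)\cdot\nabla w\,dx+\int_{\overline\Omega_s}w\,d\mu_s-\int_{\overline\Omega_g}w\,d\mu_g^a+\int_{\overline\Omega_g}w\,d\mu_g^b$$

defines an element of $Y^*$.

**Theorem 4.1** *There is exactly one $p\in W^{1,q'}(\Omega)$, called the adjoint state, such that*

$$\langle A'(\bar y)w,p\rangle=\lambda(w)\qquad\forall w\in Y. \tag{4.1}$$

*For all $h\in L^2(\Omega_s)$,*

$$\partial_u\mathcal L(\bar u,\mu)h=\int_{\Omega_s}(p+\beta\bar u)h\,dx,\qquad\partial_u^2\mathcal L(\bar u,\mu)h^2=\beta\|h\|^2+Q(h), \tag{4.2}$$

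*where*

$$Q(h):=\|\nabla y_h\|_{L^2(\Omega_g)}^2-12\langle R(\bar y^2y_h^2),p\rangle$$

*is a bounded, weakly sequentially lower semicontinuous quadratic form.*

*Proof.* Equation (4.1) says that $p=\lambda\circ A'(\bar y)^{-1}$, which is an element of $X^*=W^{1,q'}(\Omega)$. By the chain rule,

$$\partial_u\mathcal L(\bar u,\mu)h=\beta\int_{\Omega_s}\bar uh\,dx+\lambda(y_h),\qquad
\partial_u^2\mathcal L(\bar u,\mu)h^2=\beta\|h\|^2+\|\nabla y_h\|^2_{L^2(\Omega_g)}+\lambda(\mathcal G''(\bar u)h^2).$$

Inserting (4.1) and (3.1) gives (4.2). The first term of $Q$ is convex and continuous. The second is weakly sequentially continuous by (3.2). □

For $w\in W^{1,q}(\Omega)\subset Y$, equation (4.1) is the weak formulation used in [14, (5.6)]:

$$\int_\Omega\kappa\nabla p\cdot\nabla w\,dx+4\int_{\Gamma_r}(G\sigma\bar y^3w)\,p\,ds+4\int_{\Gamma_0}\varepsilon\sigma\bar y^3wp\,ds=\lambda(w).$$

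**Remark 4.1** The results of [14] are formulated for an exponent $q$ such that the Robin operator $w\mapsto Dw+\int_{\Gamma_0}w\,(\cdot)\,ds$ maps $W^{1,q}(\Omega)$ onto $X$. In that setting $Y=W^{1,q}(\Omega)$, because this operator maps $Y$ into $X$ and is injective on $H^1(\Omega)$. Our $\mathcal G$, $\mathcal L$, and $p$ then coincide with those of [14] near every feasible control. We neither prove nor use this additional regularity: our theorems hold whether or not $Y=W^{1,q}(\Omega)$.

The eigenvalue condition [14, Assumption 3.1] holds automatically at every feasible control. Indeed, an eigenfunction for $-1$ would be the trace on $\Gamma_r$ of a nonzero element of the kernel of $A'(\bar y)$.

## 5 First-order necessary conditions for (P)

**Definition 5.1** *Let $\bar u$ be feasible.*

*(i) It is a local solution if $f(\bar u)\le f(u)$ for all feasible $u$ in an $L^2(\Omega_s)$-neighborhood of $\bar u$.*

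*(ii) It satisfies the linearized Slater condition if $\Phi(\bar u)+\Phi'(\bar u)(u_0-\bar u)<0$ on $Z$ for some $u_0\in\mathcal U$.*

*(iii) A measure $\mu\in C(Z)^*$ is a Lagrange multiplier at $\bar u$ if*

$$\mu\ge0,\qquad\langle\mu,\Phi(\bar u)\rangle=0,\qquad\partial_u\mathcal L(\bar u,\mu)(u-\bar u)\ge0\quad\forall u\in\mathcal U. \tag{5.1}$$

Since $\mu\ge0$ and $\Phi(\bar u)\le0$, the second condition means that $\Phi(\bar u)=0$ $\mu$-almost everywhere. This is complementary slackness for each of the three constraints. By (4.2), the third condition says that $\bar u$ is the $L^2$-projection of $-p/\beta$ onto $\mathcal U$, that is,

$$\bar u=\min\{u_b,\max\{u_a,-p/\beta\}\}\quad\text{a.e. in }\Omega_s. \tag{5.2}$$

**Theorem 5.1 (First-order necessary conditions)** *Let Assumption 1.1 hold, and let $\bar u$ be a local solution of* (P) *that satisfies the linearized Slater condition. Then its state $\bar y$ is continuous, and there are measures $\mu=(\mu_s,\mu_g^a,\mu_g^b)$ and an adjoint state $p\in W^{1,q'}(\Omega)$ satisfying* (4.1), (5.1), *and* (5.2).

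*Proof.* We use the usual separation argument. The convex set

$$\big\{\big(f'(\bar u)h,\ \Phi(\bar u)+\Phi'(\bar u)h\big):h\in\mathcal U-\bar u\big\}\subset\mathbb R\times C(Z)$$

does not meet the open cone of strictly negative pairs. Otherwise, for the corresponding $h$ and small $t>0$, we would have $\bar u+th\in\mathcal U\cap\mathcal O$, $f(\bar u+th)<f(\bar u)$, and

$$\Phi(\bar u+th)=(1-t)\Phi(\bar u)+t\big(\Phi(\bar u)+\Phi'(\bar u)h\big)+o(t)<0,$$

contrary to local optimality. The Hahn–Banach theorem therefore gives $\nu\ge0$ and $\mu\ge0$, not both zero, with

$$\nu f'(\bar u)h+\langle\mu,\Phi(\bar u)+\Phi'(\bar u)h\rangle\ge0\qquad\forall h\in\mathcal U-\bar u.$$

The choice $h=u_0-\bar u$ excludes $\nu=0$, so we may take $\nu=1$. The choice $h=0$ gives $\langle\mu,\Phi(\bar u)\rangle=0$, and (5.1) follows. Theorem 4.1 provides $p$, and Theorem 2.1 gives the continuity of $\bar y$. □

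## 6 Second-order sufficient conditions for (P)

Let $\bar u$ be feasible, with state $\bar y$, Lagrange multiplier $\mu$, and adjoint state $p$. Put $d:=p+\beta\bar u\in L^2(\Omega_s)$. The following cone is that of [14, Definition 6.1].

**Definition 6.1** *The critical cone $\mathcal C_{\bar u}$ consists of all $h\in L^2(\Omega_s)$ such that*

$$h\ge0\ \text{ a.e. where }\bar u=u_a,\qquad h\le0\ \text{ a.e. where }\bar u=u_b, \tag{6.1}$$

$$h=0\ \text{ a.e. where }d\ne0, \tag{6.2}$$

$$Ey_h\le0\ \text{ at all points of }Z\text{ where }\Phi(\bar u)=0, \tag{6.3}$$

$$\int_{\overline\Omega_s}y_h\,d\mu_s=\int_{\overline\Omega_g}y_h\,d\mu_g^a=\int_{\overline\Omega_g}y_h\,d\mu_g^b=0. \tag{6.4}$$

Condition (6.3) requires $y_h\ge0$ where the lower state bound is active, and $y_h\le0$ where an upper one is.

**Theorem 6.1 (Second-order sufficient conditions)** *Let Assumption 1.1 hold. Let $\bar u$ be a feasible control with a Lagrange multiplier $\mu$ such that*

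$$\partial_u^2\mathcal L(\bar u,\mu)h^2>0\qquad\forall h\in\mathcal C_{\bar u}\setminus\{0\}. \tag{SSC}$$

*Then there are $\rho,\delta>0$ such that*

$$f(u)\ge f(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Omega_s)}^2$$

*for every feasible $u$ with $\|u-\bar u\|_{L^2(\Omega_s)}<\rho$.*

*Proof.* Let $u$ be feasible. By (5.2), $d\,(u-\bar u)\ge0$ almost everywhere. Moreover, $\Phi(u)\le0$, and $\Phi(\bar u)=0$ $\mu$-almost everywhere. We write

$$f(u)-f(\bar u)=\mathcal L(u,\mu)-\mathcal L(\bar u,\mu)-\langle\mu,\Phi(u)\rangle$$

and expand $\mathcal L$ using (4.2). This gives

$$f(u)-f(\bar u)=e(u)+\frac\beta2\|u-\bar u\|^2+\frac12Q(u-\bar u)+o(\|u-\bar u\|^2), \tag{6.5}$$

where

$$e(u):=\int_{\Omega_s}|d|\,|u-\bar u|\,dx+\int_Z|\Phi(u)-\Phi(\bar u)|\,d\mu\ \ge0.$$

If the assertion fails, there are feasible controls $u_k=\bar u+t_kh_k$ with $\|h_k\|=1$, $0<t_k\to0$, and $f(u_k)-f(\bar u)<t_k^2/k$. Passing to a subsequence, we may assume that $h_k\rightharpoonup h$. By (6.5),

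$$\frac{2e(u_k)}{t_k^2}+\beta+Q(h_k)\le o(1). \tag{6.6}$$

Since $e\ge0$ and $Q$ is weakly lower semicontinuous, we obtain $\beta+Q(h)\le0$. This forces $h\ne0$. As $\|h\|\le1$, it also gives

$$\partial_u^2\mathcal L(\bar u,\mu)h^2=\beta\|h\|^2+Q(h)\le0.$$

It remains to check that $h\in\mathcal C_{\bar u}$. Each $h_k$ satisfies the closed convex condition (6.1), and hence so does $h$. By (3.2),

$$\Phi_k:=\frac{\Phi(u_k)-\Phi(\bar u)}{t_k}=Ey_{h_k}+o(1)\to Ey_h\quad\text{in }C(Z).$$

Since $\Phi_k\le0$ wherever $\Phi(\bar u)=0$, this proves (6.3). Finally, $Q(h_k)$ is bounded, so (6.6) gives $e(u_k)=O(t_k^2)$. By weak lower semicontinuity,

$$\int_{\Omega_s}|d|\,|h|\,dx+\int_Z|Ey_h|\,d\mu\le\liminf_{k\to\infty}\frac{e(u_k)}{t_k}=0,$$

which proves (6.2) and (6.4). Thus $h\in\mathcal C_{\bar u}\setminus\{0\}$, in contradiction to (SSC). □

In view of Remark 4.1, Theorems 5.1 and 6.1 contain Theorems 5.2 and 6.1 of [14], with the eigenvalue assumption removed.
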